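\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,dsfont,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}

\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\T{\mathsf{T}}
\def\one{\mathds{1}}
\def\Tr{\mathrm{Tr}}
\def\diag{\mathrm{diag}}
\def\col{\mathrm{col}}
\def\Var{\mathrm{Var}}
\def\Cov{\mathrm{Cov}}
\def\MSD{\mathrm{MSD}}
\def\sync{{\mathrm{sync}}}
\def\async{{\mathrm{async}}}
\def\cent{{\mathrm{cent}}}
\def\kloc{\kappa_{\mathrm{loc}}}
\def\lmin{\lambda_{\min}}
\def\lmax{\lambda_{\max}}
\def\Dcal{\mathcal{D}}
\def\Ecal{\mathcal{E}}
\def\Qcal{\mathcal{Q}}
\def\Tcal{\mathcal{T}}
\def\bW{\bm{\mathcal{W}}}
\def\defeq{\triangleq}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\allowdisplaybreaks

\begin{document}

\title{Asynchronous Diffusion over Networks of Arbitrary Size: A Sharp Steady-State Comparison Analysis}
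\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhao and Sayed compared asynchronous diffusion networks with synchronous and centralized solutions by fixing the network and letting the step-size parameter $\nu$ tend to zero. In this work we carry out the comparison for all network sizes and topologies at once. We consider smooth strongly convex costs with a common minimizer, asynchronous events that are i.i.d.\ in time and independent of the data, and any $\nu$ below a threshold that does not depend on the network. The metric is the steady-state mean-square-deviation (MSD) after the adaptation step, averaged over the agents with Perron weights. Three conclusions are established. First, up to a factor $1+O(\sqrt{\nu})$, asynchrony multiplies the MSD of the mean network by at most $\chi\Gamma(1+\sqrt{\kappa})/(1-\sqrt{\kappa})$, and this constant cannot be lowered. Here $\kappa<1$ measures the variance of the combination weights, $\Gamma$ their imbalance, and $\chi$ the spread of the noise levels. If the mean combination matrix is doubly stochastic, the self-weights are bounded below, and failures are only locally correlated, then $\kappa$ and $\Gamma$ are controlled by local quantities, even for directed graphs and one-way failures. Second, for symmetric random topologies followed by uncorrelated one-way losses, the best constant is $\chi/(1-\kappa')$, where $\kappa'$ combines the variances of the two stages. Third, for uniform data, a doubly stochastic mean $\bar A$, and bounded $\Gamma$ and $1/(1-\kappa)$, a sequence of primitive asynchronous networks with $\nu\to0$ matches the corresponding centralized solutions if, and only if, $\nu\sum_{t}\|\bar A^t-\one\one^\T/N\|_F^2\to0$.
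\end{abstract}

\begin{IEEEkeywords}
Diffusion adaptation, asynchronous behavior, large networks, link failures, directed graphs, centralized solutions, products of random matrices.
\end{IEEEkeywords}

\section{Introduction}

In \cite{ZS1,ZS2,ZS3}, Zhao and Sayed studied diffusion networks whose step-sizes and combination matrices $\bm{A}_i$ are random. Their benchmark is the synchronous network that uses the mean step-sizes and the mean matrix $\bar A$. For a fixed network, and in their notation, it is shown in \cite{ZS3} that
\be
\label{eq:ZS}
\MSD_\async=\tfrac14\Tr(H^{-1}R_\async)+O(\nu^{1+\gamma_o}),\qquad
\MSD_\sync=\tfrac14\Tr(H^{-1}R_\sync)+O(\nu^{1+\gamma_o})
\ee
as $\nu\to0$. It is also shown there that each leading term is attained by a centralized solution with suitably matched fusion coefficients.

The leading terms in \eqref{eq:ZS} involve the network only through two Perron vectors. The speed at which information spreads is hidden in the remainders, whose constants depend on the network. On a ring with uniform data and $N\gg\nu^{-1/2}$ agents, for example, the leading term is of order $\nu/N$, whereas the MSD is of order $\nu^{3/2}$. Expressions \eqref{eq:ZS} therefore do not decide whether a large sparse network is resilient to failures at the step-size it actually uses. For such networks, the two questions posed in \cite{ZS3} take the following form:
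\begin{enumerate}
\item By what factor can asynchrony raise the MSD of a given network when the step-size is not tied to its size or topology?
\item How small must the step-size be, as a function of the network, for the asynchronous network to match the centralized solution?
\end{enumerate}

We answer the first question with the exact worst-case factor in terms of three parameters, $\kappa$, $\Gamma$, and $\chi$. The comparison is made network by network. Any bound on the MSD of the mean network, however much it exploits the structure of the graph, is thus inherited by the asynchronous network. Table~\ref{tab:summary} collects the results. For uniform data, we answer the second question with a necessary and sufficient condition on $\nu$ and $\bar A$. Both answers rest on one inequality for products of random matrices, Theorem~\ref{thm:product}, which needs neither symmetry nor commutativity.

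\begin{table}[h]
\renewcommand{\arraystretch}{1.4}
\caption{Upper bounds on $\MSD_\async/\MSD_\sync$, up to a factor $1+O(\sqrt\nu)$ that is uniform over networks}
\label{tab:summary}
\centering
\begin{tabular}{|l|c|c|c|}
\hline
\bfseries Combination matrices & \bfseries Bound & \bfseries Best possible & \bfseries Result\\
\hline\hline
i.i.d., left-stochastic & $\chi\Gamma(1+\sqrt\kappa)/(1-\sqrt\kappa)$ & yes & Theorems \ref{thm:main}, \ref{thm:sharp}\\
\hline
i.i.d., doubly stochastic & $\chi(1+\sqrt\kappa)/(1-\sqrt\kappa)$ & yes & Theorems \ref{thm:main}, \ref{thm:sharp}\\
\hline
i.i.d., uncorrelated columns, $\bar A$ doubly stochastic & $\chi/(1-\sqrt{\kloc})^2$ & not claimed & Theorem \ref{thm:main}, Lemma \ref{lem:parameters}\\
\hline
i.i.d., symmetric topology, uncorrelated losses & $\chi/(1-\kappa')$ & yes & Theorem \ref{thm:undirected}\\
\hline
stationary, doubly stochastic, uniform data, \eqref{eq:beta} & $2\chi/\beta$ & not claimed & Theorem \ref{thm:bursty}\\
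\hline
\end{tabular}
\end{table}

Several earlier studies are related to these questions. For a fixed network and decaying step-sizes, the central limit theorem in \cite{MBF} quantifies the loss caused by matrices that are not doubly stochastic. Frasca and Hendrickx \cite{FH} bound the variance of the limiting consensus value by local quantities. This corresponds to the limit $\nu\to0$, and Lemma~\ref{lem:parameters} below adapts their argument. The bounds in \cite{Koloskova} cover random doubly stochastic matrices through a mean-square spectral gap, which is conservative on sparse graphs. The works \cite{Vogels,Takezawa} use the whole spectrum instead, but their proofs are for a fixed symmetric matrix. For consensus with additive noise, fixed matrices are treated in \cite{XBK,JO}. Closest to our results is the work of Vizuete, Frasca, and Panteley \cite{VFP}, who obtain spectral upper and lower bounds for noisy consensus when every realization of $\bm{A}_i$ is symmetric. That assumption excludes directed graphs and one-way losses, and hence the Bernoulli model used in \cite{ZS3}. We are not aware of an earlier comparison that is uniform in both the network and the step-size without it.

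Unlike \cite{Koloskova,Takezawa}, and as in \cite{ZS3}, we do not treat nonconvex costs or distinct minimizers. Boldface letters denote random quantities, $\|\cdot\|$ is the Euclidean or spectral norm, and $\preceq$ is the positive semi-definite order. The longer proofs are placed in the appendices.

\section{Asynchronous Diffusion Networks}

\subsection{Costs, Gradient Noise, and Asynchronous Model}

Starting from deterministic vectors in $\R^M$, the agents $k=1,\dots,N$ run
\begin{subequations}
\label{eq:diffusion}
\begin{alignat}{2}
\bm{\psi}_{k,i}&=\bm{w}_{k,i-1}-\bm{\mu}_k(i)\left[\nabla J_k(\bm{w}_{k,i-1})+\bm{v}_{k,i}(\bm{w}_{k,i-1})\right]&\quad&\mbox{(adaptation)}\\
\bm{w}_{k,i}&=\sum_{\ell=1}^N\bm{a}_{\ell k}(i)\,\bm{\psi}_{\ell,i}&&\mbox{(combination)}
\end{alignat}
\end{subequations}

\begin{assumption}[Costs]
\label{asm:costs}
The $J_k$ are twice continuously differentiable and have a common minimizer $w^o$. With $H_k\defeq\nabla^2J_k(w^o)$, it holds for all $w$ that $0\prec\lmin I\preceq\nabla^2J_k(w)\preceq\lmax I$ and $\|\nabla^2J_k(w)-H_k\|\le\tau\|w-w^o\|$.
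\end{assumption}

\begin{assumption}[Gradient noise]
\label{asm:noise}
The random functions $\bm{v}_{k,i}(\cdot)$ have zero mean, are independent over $k$ and $i$, and are identically distributed over $i$. Let $\bm{v}^o_{k,i}\defeq\bm{v}_{k,i}(w^o)$ have covariance $R_k$. Then
\be
\label{eq:noise}
\E\|\bm{v}_{k,i}(w)-\bm{v}^o_{k,i}\|^2\le\alpha\|w-w^o\|^2,\qquad
\E\left[\|\bm{v}^o_{k,i}\|^2\,\bm{v}^o_{k,i}(\bm{v}^o_{k,i})^\T\right]\preceq\sigma^2R_k
\ee
\end{assumption}

These conditions take the place of the noise model in \cite{ZS2}. The second one holds for some $\sigma$ if the noise is bounded, or if it has finite fourth moments and $R_k\succ0$.

\begin{assumption}[Asynchronous events]
\label{asm:async}
The matrices $\bm{A}_i=[\bm{a}_{\ell k}(i)]$ are left-stochastic and i.i.d. Their mean satisfies $\bar A\bar p=\bar p$ for a probability vector $\bar p$ with positive entries, which is taken to be uniform when $\bar A$ is doubly stochastic. The vectors of step-sizes are i.i.d.\ over time, with $0\le\bm{\mu}_k(i)\le\nu$ and $\bar\mu_k\defeq\E\,\bm{\mu}_k(i)\ge q\nu>0$. The combination matrices, the step-sizes, and the gradient noises are mutually independent.
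\end{assumption}

Events that occur at the same time may be arbitrarily correlated across the network. We write $\bar\mu_k^{(2)}\defeq\E\,\bm{\mu}_k^2(i)$.

\begin{assumption}[Network-independent step-size bound]
\label{asm:step}
It holds that $\nu\le1/(4c)$, where
\be
c\defeq\frac{2}{q\lmin}\left[\frac{\tau^2\sigma^2}{q^2\lmin^2}+2(\lmax^2+\alpha)\right]
\ee
\end{assumption}

In particular, $\nu\lmax\le1/16$. \emph{In the sequel, the constants in $O(\cdot)$ depend only on $\{\lmin,\lmax,\tau,\alpha,\sigma,q\}$.} They do not depend on $N$ or on the distribution of $\bm{A}_i$.

For $x=\col\{x_k\}$, let $\|x\|_p^2\defeq\sum_k\bar p_k\|x_k\|^2$. The performance metric is
\be
\label{eq:MSD}
\MSD\defeq\limsup_{i\to\infty}\sum_{k=1}^N\bar p_k\,\E\|\bm{\psi}_{k,i}-w^o\|^2
\ee
We write $\MSD_\async$ for its value under \eqref{eq:diffusion}, and $\MSD_\sync$ for its value when $\{\bm{A}_i,\bm{\mu}_k(i)\}$ are replaced by $\{\bar A,\bar\mu_k\}$. The iterates $\bm{w}_{k,i}$ are discussed after Theorem~\ref{thm:sharp}. With $\bW_i\defeq\bm{A}_i^\T\otimes I_M$, Jensen's inequality gives, for every fixed $x$,
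\be
\label{eq:nonexpansive}
\E\|\bW_ix\|_p^2\le\sum_{k,\ell}\bar p_k\bar a_{\ell k}\|x_\ell\|^2=\|x\|_p^2
\ee

\subsection{Three Parameters}

The \emph{variance parameter} $\kappa$ is the smallest nonnegative number such that
\be
\label{eq:kappa}
\E\|(\bm{A}_i-\bar A)^\T x\|_p^2\le\kappa\left(\|x\|_p^2-\|\bar A^\T x\|_p^2\right),\qquad x\in\R^N
\ee
By \eqref{eq:nonexpansive}, $\kappa\le1$. Its local version $\kloc$ is the smallest nonnegative number such that every column $\bm{a}_k$ of $\bm{A}_i$, with mean $\bar a_k$, satisfies
\be
\label{eq:kloc}
\Cov(\bm{a}_k)\preceq\kloc\left(\diag(\bar a_k)-\bar a_k\bar a_k^\T\right)
\ee

Next, let $P\defeq\diag(\bar p)$, $h\defeq P^{1/2}\one$, and
\be
\bm{V}_i\defeq P^{1/2}\bm{A}_i^\T P^{-1/2},\qquad
\bm{\Psi}_t\defeq\bm{V}_t\cdots\bm{V}_1,\qquad
\Gamma\defeq\sup_{t\ge0}\|\E\,\bm{\Psi}_t\bm{\Psi}_t^\T\|
\ee
where $\bm{\Psi}_0=I$. The \emph{imbalance parameter} $\Gamma$ is the largest variance that repeated combination can build up in any one direction from white noise. It carries no information about the speed of mixing. As in \cite{ZS2}, the network is called \emph{primitive} if $\E(\bm{A}_i\otimes\bm{A}_i)$ is primitive. In that case we denote the entries of its Perron vector, normalized to sum to one, by $p_{k,\ell}$, and set $\Gamma_\infty\defeq\sum_kp_{k,k}/\bar p_k$.

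Finally, the \emph{noise parameter} $\chi$ is any number for which
\be
\label{eq:chi}
R_o\preceq\bar p_k\bar\mu_k^2R_k\preceq\bar p_k\bar\mu_k^{(2)}R_k\preceq\chi R_o\qquad\mbox{for all }k
\ee
where $R_o\succ0$ is some matrix that commutes with every $H_k$. If all $R_k\succ0$, then such a $\chi$ exists with $R_o$ a multiple of the identity.

We say that the data are \emph{uniform} if $\bar A$ is doubly stochastic and $H_k=H$, $R_k=R\ne0$, $\bar\mu_k=\bar\mu$, and $\bar\mu_k^{(2)}=\bar\mu^{(2)}$ for all $k$. In that case \eqref{eq:chi} is not needed, and we set $\chi\defeq\bar\mu^{(2)}/\bar\mu^2$.

\begin{lemma}[Bounds on $\kappa$ and $\Gamma$]
\label{lem:parameters}
Under Assumption~\ref{asm:async}:
\begin{enumerate}
\item $\kappa\le\kloc$. If $\bm{a}_{kk}(i)\ge a$ almost surely for all $k$, then $\kloc\le1-a$.
\item If $\bm{A}_i\bar p=\bar p$ almost surely, then $\Gamma=1$.
\item If $\kloc<1$ and each column of $\bm{A}_i$ is correlated with at most $\Delta$ columns, itself included, then
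\be
\label{eq:Gammabound}
\Gamma\le1+\frac{\Delta\,\kloc}{1-\kloc}\cdot\frac{\max_k\bar p_k}{\min_k\bar p_k}
\ee
\item If the network is primitive, then $\E\,\bm{\Psi}_t\bm{\Psi}_t^\T\to\Gamma_\infty hh^\T$, and $\E\|\bm{\Psi}_t^\T h\|^2$ is nondecreasing in $t$. Hence $1\le\Gamma_\infty\le\Gamma$. If, in addition, the distribution of $\bm{A}_i$ is invariant under a transitive group of permutations of the agents, then $\Gamma=\Gamma_\infty$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:parameters}.
\end{IEEEproof}

\section{Performance over Networks of Arbitrary Size}

\subsection{Long Term Error Dynamics}

We pass to a linear long-term model, an idea used in \cite{ZS2}. Since the MSD decreases as the network grows, we need the \emph{relative} error of this model to be small uniformly over networks. Let $\bm{e}_i\defeq\col\{\bm{\psi}_{k,i}-w^o\}$, $D_k\defeq I-\bar\mu_kH_k$, $\Dcal\defeq\diag\{D_k\}$, and
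\be
\label{eq:longterm}
\bm{z}_i=\Dcal\,\bW_{i-1}\bm{z}_{i-1}-\col\{\bm{\mu}_k(i)\bm{v}^o_{k,i}\},\qquad\bm{z}_0=0
\ee

\begin{lemma}[Relative accuracy of the long-term model]
\label{lem:longterm}
Under Assumptions~\ref{asm:costs}--\ref{asm:step},
\be
\limsup_{i\to\infty}\E\|\bm{e}_i-\bm{z}_i\|_p^2\le c\nu\,\limsup_{i\to\infty}\E\|\bW_i\bm{z}_i\|_p^2<\infty
\ee
The same holds if the $\bm{A}_i$ are doubly stochastic but not necessarily i.i.d.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:longterm}.
\end{IEEEproof}

By \eqref{eq:nonexpansive} and the triangle inequality, the MSD of $\bm{\psi}_{k,i}$ and that of $\bm{w}_{k,i}$ are therefore within factors $(1\pm\sqrt{c\nu})^2$ of the values given by $\bm{z}_i$ and $\bW_i\bm{z}_i$, respectively. The vector $\bm{u}_i\defeq(P^{1/2}\otimes I)\Dcal^{-1/2}\bm{z}_i$ obeys a linear recursion whose coefficient matrix and noise covariance are
\be
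\label{eq:B}
\bm{B}_i\defeq\Dcal^{1/2}(\bm{V}_i\otimes I)\Dcal^{1/2},\qquad
\Qcal\defeq\diag\left\{\bar p_k\bar\mu_k^{(2)}D_k^{-1/2}R_kD_k^{-1/2}\right\}
\ee
Moreover, $\|\bm{z}_i\|_p=\|\Dcal^{1/2}\bm{u}_i\|$ and $\|\bW_i\bm{z}_i\|_p=\|\Dcal^{-1/2}\bm{B}_i\bm{u}_i\|$, where $(1-\nu\lmax)I\preceq\Dcal\preceq I$. Noise terms from different times are uncorrelated. With $\bm{\Phi}_t\defeq\bm{B}_t\cdots\bm{B}_1$ and $\bm{\Phi}_0=I$, we conclude that
\be
\label{eq:MSDsum}
\MSD=[1+O(\sqrt\nu)]\sum_{t=0}^\infty\E\,\Tr(\bm{\Phi}_t\Qcal\bm{\Phi}_t^\T)
\ee
For uniform data, let $\rho_m$ be the eigenvalues of $I-\bar\mu H$, and let $r_m\ge0$ be the diagonal entries of $R$ in the corresponding orthonormal eigenbasis. Then \eqref{eq:MSDsum} becomes
\be
\label{eq:MSDuniform}
\MSD=[1+O(\sqrt\nu)]\,\frac{\bar\mu^{(2)}}{N}\sum_{m=1}^Mr_m\sum_{t=0}^\infty\rho_m^{2t}\,\E\|\bm{\Psi}_t\|_F^2
\ee
Both expressions cover synchronous networks, as well as stationary sequences of doubly stochastic matrices. For the iterates $\bm{w}_{k,i}$, the sums start at $t=1$.

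\subsection{Products of Random Matrices}

The following result is the main tool of this work.

\begin{theorem}[Random products vs.\ powers of the mean]
\label{thm:product}
Let $\bm{B}_1,\bm{B}_2,\dots$ be any i.i.d.\ real square matrices with mean $\bar B$, $\|\bar B\|\le1$, and let $\bm{\Phi}_t=\bm{B}_t\cdots\bm{B}_1$. Suppose that, for some $0\le\kappa<1$ and $\Gamma\ge1$,
\be
\label{eq:hyp}
\E(\bm{B}_i-\bar B)^\T(\bm{B}_i-\bar B)\preceq\kappa(I-\bar B^\T\bar B),\qquad
\E\,\bm{\Phi}_t\bm{\Phi}_t^\T\preceq\Gamma I\quad\mbox{for all }t
\ee
Then, for every $1\le T\le\infty$,
\be
\boxed{\;
\sum_{0\le t<T}\|\bar B^t\|_F^2\;\le\sum_{0\le t<T}\E\|\bm{\Phi}_t\|_F^2\;\le\;\Gamma\,\frac{1+\sqrt\kappa}{1-\sqrt\kappa}\sum_{0\le t<T}\|\bar B^t\|_F^2\;}
\ee
\end{theorem}
\begin{IEEEproof}
The first inequality is Jensen's, since $\E\,\bm{\Phi}_t=\bar B^t$. For the second, we may assume $\kappa>0$ and $T<\infty$. Let $f(t)\defeq\E\|\bm{\Phi}_t\|_F^2$ and $\bar f(t)\defeq\|\bar B^t\|_F^2$. The first condition in \eqref{eq:hyp} is equivalent to $I-\E\,\bm{B}_i^\T\bm{B}_i\succeq(1-\kappa)(I-\bar B^\T\bar B)$. For every fixed $x$,
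\begin{align}
\E\|\bm{\Phi}_jx\|^2-\E\|\bm{\Phi}_{j+1}x\|^2
&\stackrel{(a)}{\ge}(1-\kappa)\,\E\left[(\bm{\Phi}_jx)^\T(I-\bar B^\T\bar B)\bm{\Phi}_jx\right]\nonumber\\
&\stackrel{(b)}{\ge}(1-\kappa)\left(\|\bar B^jx\|^2-\|\bar B^{j+1}x\|^2\right)\ge0
\label{eq:dissipation}
\end{align}
where step (a) uses the independence of $\bm{B}_{j+1}$ and $\bm{\Phi}_j$, and step (b) is Jensen's inequality for a positive semi-definite form. In particular, $f$ is nonincreasing. Summing \eqref{eq:dissipation} over $j<t$ gives
\be
\E\,\bm{\Phi}_t^\T\bm{\Phi}_t\preceq\kappa I+(1-\kappa)(\bar B^t)^\T\bar B^t
\ee
Now split a product of length $s+t$ into two independent factors, and use the second condition in \eqref{eq:hyp}:
\be
\label{eq:split}
f(s+t)=\Tr\left[\E(\bm{\Phi}_t^\T\bm{\Phi}_t)\,\E(\bm{\Phi}_s\bm{\Phi}_s^\T)\right]\le\kappa f(s)+(1-\kappa)\Gamma\bar f(t)
\ee
Let $\theta=\sqrt\kappa$. Since $\lfloor y\rfloor\ge\lfloor\theta y\rfloor+\lfloor(1-\theta)y\rfloor$ for real $y\ge0$, monotonicity and \eqref{eq:split} give
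\be
f(\lfloor y\rfloor)\le\theta^2f(\lfloor\theta y\rfloor)+(1-\theta^2)\,\Gamma\,\bar f(\lfloor(1-\theta)y\rfloor)
\ee
Integrate over $0\le y<T$, change variables in the two terms on the right, and enlarge both ranges of integration to $[0,T)$. This yields
\be
\sum_{t<T}f(t)\le\theta\sum_{t<T}f(t)+(1+\theta)\,\Gamma\sum_{t<T}\bar f(t)
\ee
which is the desired bound.
\end{IEEEproof}

Expected decrease of a quadratic function is a standard device for proving convergence of random averaging; see, e.g., \cite{TN,FH}. Here it is paired, in \eqref{eq:split}, with a bound on the other Gram matrix. That bound prevents the fluctuations caused by failures from accumulating in the directions that the mean network damps slowly.

\begin{lemma}[Properties of $\bm{B}_i$]
\label{lem:B}
Under Assumptions~\ref{asm:costs}--\ref{asm:step}, the matrices in \eqref{eq:B} satisfy $\|\bar B\|\le1$ and \eqref{eq:hyp}, with the parameters $\kappa$ and $\Gamma$ of the network.
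\end{lemma}
\begin{IEEEproof}
We omit the factor $\otimes I$. By \eqref{eq:nonexpansive}, $\|\bar V\|\le1$. Let $\bm{B}=X\bm{V}_iY$ for any fixed $X$ and $Y$ of norm at most one. By \eqref{eq:kappa},
\be
\label{eq:sandwich}
\E\|(\bm{B}-\bar B)x\|^2\le\E\|(\bm{V}_i-\bar V)Yx\|^2\le\kappa\left(\|Yx\|^2-\|\bar VYx\|^2\right)\le\kappa\left(\|x\|^2-\|\bar Bx\|^2\right)
\ee
Taking $X=Y=\Dcal^{1/2}$ gives the first condition. The entries of $\bm{V}_i$ are nonnegative and $\|D_k\|\le1$, so the $(k,\ell)$ block of $\bm{\Phi}_t$ has norm at most $[\bm{\Psi}_t]_{k\ell}$. Hence $\|\bm{\Phi}_t^\T x\|\le\|\bm{\Psi}_t^\T\col\{\|x_k\|\}\|$, which gives the second condition.
\end{IEEEproof}

\section{Comparison I: Asynchronous vs.\ Synchronous Networks}

\subsection{General Networks}

\begin{theorem}[Degradation in MSD]
\label{thm:main}
Let Assumptions~\ref{asm:costs}--\ref{asm:step} hold with $\kappa<1$. Suppose that \eqref{eq:chi} holds or that the data are uniform. Then
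\be
\label{eq:main}
\boxed{\;1-O(\sqrt\nu)\;\le\;\frac{\MSD_\async}{\MSD_\sync}\;\le\;[1+O(\sqrt\nu)]\;\chi\,\Gamma\,\frac{1+\sqrt\kappa}{1-\sqrt\kappa}\;}
\ee
\end{theorem}
\begin{IEEEproof}
For the synchronous network, \eqref{eq:MSDsum} holds with $\bar B^t$ in place of $\bm{\Phi}_t$, and with $\bar\mu_k^2$ in place of $\bar\mu_k^{(2)}$ in $\Qcal$. The lower bound follows from $\Qcal_\sync\preceq\Qcal_\async$ and Jensen's inequality. Since $R_o$ commutes with every $D_k$, condition \eqref{eq:chi} gives
\be
I\otimes R_o\preceq\Qcal_\sync,\qquad\Qcal_\async\preceq\frac{\chi}{1-\nu\lmax}\,I\otimes R_o
\ee
The eigenspaces of $I\otimes R_o$ are invariant under $\bm{B}_i$ and $\bm{B}_i^\T$. It therefore suffices to compare
\be
\label{eq:S}
S\defeq\sum_{t\ge0}\E\|\bm{\Phi}_t\|_F^2\qquad\mbox{and}\qquad\bar S\defeq\sum_{t\ge0}\|\bar B^t\|_F^2
\ee
on each eigenspace. This is done by Theorem~\ref{thm:product} and Lemma~\ref{lem:B}. For uniform data, use \eqref{eq:MSDuniform} and apply Theorem~\ref{thm:product} to $\rho_m\bm{V}_i$ for each $m$.
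\end{IEEEproof}

For a fixed primitive network with uniform data, the ratio in \eqref{eq:main} approaches $\chi\Gamma_\infty$ as $\nu\to0$, which is the factor found in \cite{ZS3}. By part 4 of Lemma~\ref{lem:parameters}, if the failure model is also invariant under a transitive group, then this limiting factor controls the ratio at \emph{every} admissible step-size, up to $(1+\sqrt\kappa)/(1-\sqrt\kappa)$. The next result shows that, in general, none of the three factors in \eqref{eq:main} can be reduced.

\begin{theorem}[The constant is best possible]
\label{thm:sharp}
Let $0<\kappa<1$, $\Gamma\ge1$, $\chi\ge1$, and $\epsilon>0$. Consider the scalar costs $J_k(w)=w^2/2$ with additive $\pm1$ gradient noise, and let $q=1/\chi$. For every sufficiently small $\nu$, there is a network with uniform data whose parameters are at most $\kappa$, $\Gamma$, and $\chi$, and for which
\be
\frac{\MSD_\async}{\MSD_\sync}\ge\chi\,\Gamma\,\frac{1+\sqrt\kappa}{1-\sqrt\kappa}-\epsilon
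\ee
If $\Gamma=1$, its combination matrices are doubly stochastic.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:sharp}.
\end{IEEEproof}

When $\chi=\Gamma=1$, the two leading terms in \eqref{eq:ZS} coincide. The loss exhibited by Theorem~\ref{thm:sharp} is then invisible to an analysis that fixes the network.

For the iterates $\bm{w}_{k,i}$, the term $t=0$ is absent from \eqref{eq:S}. If $\bar a_{kk}\ge a>0$ for all $k$, then the diagonal blocks of $\bar B$ show that $\|\bar B\|_F^2\ge a^2(1-\nu\lmax)^2\|I\|_F^2$. Hence \eqref{eq:main} also holds for $\bm{w}_{k,i}$, with an additional factor $1+a^{-2}$ in the upper bound.

\subsection{Undirected Networks with One-Way Losses}

The model in \cite{ZS1} distinguishes between randomness of the topology and random losses over the realized topology. We say that the network follows the \emph{undirected model} if $\bm{A}_i$ is generated in two stages:
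\begin{enumerate}
\item A symmetric stochastic matrix $\bm{A}_i'$ is drawn from an arbitrary distribution. Its variance parameter is denoted by $\kappa_0$.
\item Given $\bm{A}_i'$, the columns of $\bm{A}_i$ are uncorrelated, have the columns $\bm{a}_k'$ of $\bm{A}_i'$ as their means, and satisfy
\be
\label{eq:kappa1}
\Cov(\bm{a}_k\,|\,\bm{A}_i')\preceq\kappa_1\left(\diag(\bm{a}_k')-\bm{a}_k'(\bm{a}_k')^\T\right)
\ee
\end{enumerate}
The realized matrix $\bm{A}_i$ need not be symmetric or doubly stochastic. Let $\kappa'\defeq1-(1-\kappa_0)(1-\kappa_1)$. We define the \emph{cooperation gain} $G$ of a network as the MSD obtained with $\bm{A}_i=I$ and the same step-sizes, divided by the MSD of the network. It is the analogue, for the metric \eqref{eq:MSD}, of the effective number of neighbors in \cite{Vogels}.

\begin{theorem}[Undirected model]
\label{thm:undirected}
Let Assumptions~\ref{asm:costs}--\ref{asm:step} hold for a network that follows the undirected model with $\kappa'<1$. If \eqref{eq:chi} holds or the data are uniform, then
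\be
\label{eq:undirected}
\boxed{\;\frac{\MSD_\async}{\MSD_\sync}\le[1+O(\sqrt\nu)]\,\frac{\chi}{1-\kappa'}\;}
\ee
For uniform data, moreover,
\be
\label{eq:gain}
G_\async\ge[1-O(\sqrt\nu)]\left[\kappa'+(1-\kappa')\,G_\sync\right]
\ee
Relation \eqref{eq:gain} is an equality, up to the factor $1+O(\sqrt\nu)$, if $M=1$, $\bm{A}_i'=\bar A$ is invariant under a transitive group, and \eqref{eq:kappa1} is an equality. The constant in \eqref{eq:undirected} is best possible.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:undirected}.
\end{IEEEproof}

Thus, with uniform data, an undirected network keeps essentially a fraction $1-\kappa'$ or more of the benefit of cooperation, whatever its size and topology. The special case of \eqref{eq:undirected} with $\kappa_1=0$ and uniform data should be regarded as a discounted form of the bounds in \cite{VFP}.

\subsection{Temporally Dependent Failures}

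For doubly stochastic matrices, independence over time can be dropped.

\begin{theorem}[Stationary failures]
\label{thm:bursty}
Let Assumptions~\ref{asm:costs}--\ref{asm:step} hold with uniform data, except that $\{\bm{A}_i\}$ is now any stationary sequence of doubly stochastic matrices. Suppose that
\be
\label{eq:beta}
\E\left[I-\bm{A}_i\bm{A}_i^\T\,\middle|\,\bm{A}_j,\ j<i\right]\succeq\beta(I-A_o^2)
\ee
for a symmetric stochastic matrix $A_o$ and some $0<\beta\le1$. Then $\MSD_\async\le[1+O(\sqrt\nu)](2\chi/\beta)\,\MSD_\sync$, where the synchronous network uses $A_o$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:bursty}.
\end{IEEEproof}

\section{Comparison II: Distributed vs.\ Centralized Strategies}

Consider a primitive network with uniform data. The centralized solution associated with it in \cite{ZS3} is \eqref{eq:diffusion} with the combination matrices $\bm{\pi}_i\one^\T$, where the $\bm{\pi}_i$ are i.i.d.\ probability vectors with
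\be
\E\,\bm{\pi}_i=\bar p,\qquad\E\,\bm{\pi}_i\bm{\pi}_i^\T=[p_{k,\ell}]
\ee
Such vectors are constructed in \cite[Sec.~IV-B]{ZS3}. We denote the MSD of the fused iterate by $\MSD_\async^\cent$. Likewise, $\MSD_\sync^\cent$ corresponds to $\bm{\pi}_i=\bar p$ and the step-size $\bar\mu$. Introduce
\be
K(\bar A)\defeq\sum_{t=0}^\infty\left\|\bar A^t-\tfrac1N\one\one^\T\right\|_F^2
\ee
This is the steady-state disagreement of noisy consensus over the mean network \cite{XBK,JO}. For symmetric $\bar A$, it equals $\sum_{j\ge2}1/(1-\lambda_j^2(\bar A))$.

\begin{theorem}[Matching the centralized MSD]
\label{thm:central}
Let Assumptions~\ref{asm:costs}--\ref{asm:step} hold for a primitive network with uniform data and $\kappa<1$. In each mode of operation, $\MSD/\MSD^\cent=[1+O(\sqrt\nu)](1+\Ecal)$, where the relative excesses $\Ecal\ge0$, given by \eqref{eq:excess}, satisfy
\be
\label{eq:excessbounds}
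\frac{1-\kappa}{\Gamma_\infty}\,\Ecal_\sync\le\Ecal_\async\le\frac{\Gamma}{\Gamma_\infty}\cdot\frac{1+\sqrt\kappa}{1-\sqrt\kappa}\,\Ecal_\sync
\ee
Consider any sequence of such networks with $\nu\to0$, fixed $\{\lmin,\lmax,\tau,\alpha,\sigma,q\}$, $\sup\kappa<1$, and $\sup\Gamma<\infty$. Then
\be
\label{eq:iff}
\boxed{\;\frac{\MSD_\async}{\MSD_\async^\cent}\to1\iff\frac{\MSD_\sync}{\MSD_\sync^\cent}\to1\iff\nu K(\bar A)\to0\;}
\ee
\end{theorem}
\begin{IEEEproof}
Here $\bm{V}_i=\bm{A}_i^\T$. Let $f(t)=\E\|\bm{\Psi}_t\|_F^2$ and $g(t)=\|\bar A^t\|_F^2-1=\|\bar A^t-hh^\T\|_F^2$. By Lemma~\ref{lem:parameters}, $f(t)\to\Gamma_\infty$. Primitivity of the network implies that of $\bar A$, so $g(t)\to0$. For the centralized solution, the product of $t\ge1$ transposed combination matrices is $\one\bm{\pi}_1^\T$, and $\E\|\one\bm{\pi}_1^\T\|_F^2=\Gamma_\infty$. Hence \eqref{eq:MSDuniform} gives the stated form of the ratios, with
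\be
\label{eq:excess}
\Ecal_\async=\frac{\sum_mr_m\sum_t\rho_m^{2t}[f(t)-\Gamma_\infty]}{\Gamma_\infty\sum_mr_m/(1-\rho_m^2)},\qquad
\Ecal_\sync=\frac{\sum_mr_m\sum_t\rho_m^{2t}g(t)}{\sum_mr_m/(1-\rho_m^2)}
\ee
Apply \eqref{eq:dissipation} to the matrices $\bm{V}_i$, and sum over an orthonormal basis and over $j\ge t$. This gives $f(t)-\Gamma_\infty\ge(1-\kappa)g(t)$, and hence the lower bound in \eqref{eq:excessbounds}.

For the upper bound, let $\Pi=I-hh^\T$. Part 4 of Lemma~\ref{lem:parameters} gives
\be
f(t)=\E\|\bm{\Psi}_t^\T h\|^2+\E\|\Pi\bm{\Psi}_t\|_F^2\le\Gamma_\infty+\E\|\Pi\bm{\Psi}_t\|_F^2
\ee
Since $\bm{V}_ih=h$, we have $\Pi\bm{V}_i=\Pi\bm{V}_i\Pi$. Thus $\rho_m^t\Pi\bm{\Psi}_t$ is the product of the i.i.d.\ matrices $\rho_m\Pi\bm{V}_i\Pi$, viewed as maps on $h^\perp$. They satisfy \eqref{eq:hyp} by \eqref{eq:sandwich} and the definition of $\Gamma$. The $t$-th power of their mean has squared Frobenius norm $\rho_m^{2t}g(t)$. Theorem~\ref{thm:product} now completes the proof of \eqref{eq:excessbounds}. The first equivalence in \eqref{eq:iff} follows because $1\le\Gamma_\infty\le\Gamma$.

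For the second equivalence, note that $q\lmin\nu\le1-\rho_m^2\le2\lmax\nu$. Let $T=\lceil1/\nu\rceil$. Since $\rho_m^{2t}\ge e^{-4\lmax}$ for $t<T$,
\be
q\lmin e^{-4\lmax}\;\nu\sum_{t<T}g(t)\;\le\;\Ecal_\sync\;\le\;2\lmax\,\nu K(\bar A)
\ee
Hence $\nu K(\bar A)\to0$ implies $\Ecal_\sync\to0$. Conversely, if $\Ecal_\sync\to0$, then $\nu\sum_{t<T}g(t)\to0$. Since $g$ is nonincreasing, this forces $g(T)\to0$. Finally, $g(s+t)\le g(s)g(t)$ because the Frobenius norm is submultiplicative. Therefore $\nu K(\bar A)\le\nu\sum_{t<T}g(t)/[1-g(T)]\to0$.
\end{IEEEproof}

\section{A Case Study: MSE Estimation}

Let every agent observe $\bm{d}_k(i)=\bm{x}_{k,i}^\T w^o+\bm{\xi}_k(i)$ and use the LMS update. The regressors and noises are independent zero-mean Gaussian variables, with the same nonsingular covariances at all agents. Assumptions~\ref{asm:costs} and~\ref{asm:noise} then hold. Each agent adapts with step-size $\nu$ with probability $q$ and skips the adaptation otherwise, so that $\chi=1/q$. All bounds below refer to the ratio $\MSD_\async/\MSD_\sync$. They hold for every $N$ and every $\nu$ allowed by Assumption~\ref{asm:step}, up to the factor $1+O(\sqrt\nu)$.

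\subsection{Independent One-Way Losses}

In the Bernoulli model of \cite{ZS1}, each directed link works independently with probability $\eta>0$, and the weight of a failed link is added to the self-weight of the receiver. Let each agent have $d$ incoming and $d$ outgoing links, each with nominal weight $a=1/(d+1)$. Let $\Lambda_k$ be the matrix of the quadratic form $\sum_\ell(x_\ell-x_k)^2$, where $\ell$ runs over the $d$ senders of agent $k$. Then
\be
\Cov(\bm{a}_k)=a^2\eta(1-\eta)\Lambda_k,\qquad\diag(\bar a_k)-\bar a_k\bar a_k^\T\succeq\bar a_{kk}\,a\eta\,\Lambda_k
\ee
The inequality holds because its left side is the matrix of the form $\sum_{\ell<n}\bar a_{\ell k}\bar a_{nk}(x_\ell-x_n)^2$. Since $\bar a_{kk}=a[1+d(1-\eta)]$, we obtain $\kloc\le1/(d+1)$ at every loss rate. Theorems~\ref{thm:main} and~\ref{thm:undirected} then bound the ratio by
\be
\frac1q\left(1-\frac1{\sqrt{d+1}}\right)^{-2}\ \mbox{ on directed graphs},\qquad
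\frac1q\left(1+\frac1d\right)\ \mbox{ on undirected graphs}
\ee
Recall that the benchmark is the mean network, whose link weights are $\eta a$.

On tori with fixed $\eta$, the sum $K(\bar A)$ is of order $N^2$, $N\log N$, and $N$ in dimensions one, two, and three. By Theorem~\ref{thm:central}, the asynchronous network matches its centralized solution exactly when $\nu N^2$, $\nu N\log N$, or $\nu N$, respectively, tends to zero. Replacing every eigenvalue by the worst one, as a spectral-gap bound does, would give $\nu N^3$, $\nu N^2$, and $\nu N^{5/3}$ instead.

\subsection{Gossip and Bursty Links}

Suppose first that the agents average in pairs over a random edge or matching \cite{Boyd}, drawn from any distribution. The self-weights are at least $1/2$, so $\kappa_0\le1/2$ and $\kappa_1=0$. The ratio is at most $2/q$ on every graph.

Suppose next that $A_o$ is symmetric with self-weights at least $a>0$, and that links fail in both directions together according to a stationary process, such as a Markov chain. The weights of failed links move to the diagonal. If each link works with conditional probability at least $b>0$ given the past, then
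\be
\E[I-\bm{A}_i^2\,|\,\mbox{past}]\succeq2a\,\E[I-\bm{A}_i\,|\,\mbox{past}]\succeq2ab(I-A_o)\succeq ab(I-A_o^2)
\ee
where we used $I+\bm{A}_i\succeq2aI$. By Theorem~\ref{thm:bursty}, the MSD is at most $2/(qab)$ times that of the synchronous network in which no link fails.

\section{Conclusion}

We compared asynchronous, synchronous, and centralized solutions without tying the step-size to the network. For strongly convex costs with a common minimizer and i.i.d.\ failures, the worst-case degradation in the MSD \eqref{eq:MSD} is $\chi\Gamma(1+\sqrt\kappa)/(1-\sqrt\kappa)$, and it is $\chi/(1-\kappa')$ in the undirected model. For uniform data and bounded parameters, asynchrony does not change the range of step-sizes over which a network matches its centralized counterpart. The results concern the network average and not individual agents. They also allow $\Gamma$ to be large when the Perron weights are very uneven or when one-way failures are correlated across the whole network.

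\appendices

\section{Proof of Lemma \ref{lem:parameters}}
\label{app:parameters}

Fix $x\in\R^N$, let $\bm{y}=\bm{A}_i^\T x$, and define $\theta_k\defeq\sum_\ell\bar a_{\ell k}x_\ell^2-\E\,\bm{y}_k^2\ge0$. Condition \eqref{eq:kloc} states that, for all $x$,
\be
\label{eq:local}
\Var(\bm{y}_k)\le\kloc\left[\Var(\bm{y}_k)+\theta_k\right]
\ee

\emph{Part 1.} Multiplying \eqref{eq:local} by $\bar p_k$ and summing over $k$ gives $\kappa\le\kloc$. Let $s_k=\sum_\ell\bar a_{\ell k}(x_\ell-x_k)^2$. As in \cite{FH}, the Cauchy--Schwarz inequality gives $\Var(\bm{y}_k)\le\E(\bm{y}_k-x_k)^2\le(1-a)s_k$. Moreover, $\theta_k=s_k-\E(\bm{y}_k-x_k)^2\ge as_k$. Hence $a\Var(\bm{y}_k)\le(1-a)\theta_k$, which is \eqref{eq:local} with the constant $1-a$.

\emph{Part 2.} In this case \eqref{eq:nonexpansive} holds for every realization, so $\|\bm{V}_i\|\le1$.

\emph{Part 3.} We use the Lyapunov function of \cite{FH}, with weights that vary over agents and time. Let $\gamma=\Delta\kloc/(1-\kloc)$. For any $u\in\R^N$, the correlation condition and \eqref{eq:local} give
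\be
\Var(u^\T\bm{y})\le\Delta\sum_ku_k^2\Var(\bm{y}_k)\le\gamma\sum_ku_k^2\theta_k
\ee
Therefore, whenever $d_k\ge\gamma u_k^2$ for all $k$,
\be
\label{eq:lyapunov}
\E\Big[(u^\T\bm{y})^2+\sum_kd_k\bm{y}_k^2\Big]\le\big((\bar Au)^\T x\big)^2+\sum_\ell(\bar Ad)_\ell\,x_\ell^2
\ee
Fix a unit vector $\phi$, and write $p_{\max}$ and $p_{\min}$ for the extreme entries of $\bar p$. Set
\be
u^{(j)}=\bar A^jP^{1/2}\phi,\qquad b^{(j)}=\bar A^j\col\{\phi_k^2\},\qquad d^{(j)}=\gamma p_{\max}b^{(j)}
\ee
Each $b^{(j)}$ is a probability vector. Since $\bar A^j\bar p=\bar p$, the Cauchy--Schwarz inequality gives $(u_k^{(j)})^2\le\bar p_kb_k^{(j)}$. We may thus apply \eqref{eq:lyapunov} successively to $\bm{A}_t,\bm{A}_{t-1},\dots,\bm{A}_1$, conditioning each time on the earlier matrices, to obtain
\be
\E\left(\phi^\T P^{1/2}\bm{A}_t^\T\cdots\bm{A}_1^\T x\right)^2\le\big((u^{(t)})^\T x\big)^2+\sum_\ell d_\ell^{(t)}x_\ell^2
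\ee
Letting $x$ run over the columns of $P^{-1/2}$ and summing gives
\be
\E\|\bm{\Psi}_t^\T\phi\|^2\le\sum_\ell\frac{(u_\ell^{(t)})^2+d_\ell^{(t)}}{\bar p_\ell}\le1+\gamma\,\frac{p_{\max}}{p_{\min}}
\ee

\emph{Part 4.} Let $\bm{F}=\bm{A}_1\cdots\bm{A}_t$. By independence and the Perron--Frobenius theorem, $\E(\bm{F}_{\ell k}\bm{F}_{\ell n})\to p_{\ell,\ell}$. Hence
\be
[\E\,\bm{\Psi}_t\bm{\Psi}_t^\T]_{kn}=h_kh_n\sum_\ell\E(\bm{F}_{\ell k}\bm{F}_{\ell n})/\bar p_\ell\;\longrightarrow\;\Gamma_\infty h_kh_n
\ee
Since $h^\T\bar V=h^\T$, the sequence $\bm{\Psi}_t^\T h$ is a martingale, and its second moment is nondecreasing. Under transitive invariance, $\bar p$ is uniform, and $\E\,\bm{\Psi}_t\bm{\Psi}_t^\T$ is a symmetric nonnegative matrix with equal row sums. Its norm is that row sum, namely $\E\|\bm{\Psi}_t^\T h\|^2\le\Gamma_\infty$.

\section{Proof of Lemma \ref{lem:longterm}}
\label{app:longterm}

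Let $\delta=q\lmin\nu$, $\bm{x}=\bW_{i-1}\bm{e}_{i-1}$, $\bm{y}=\bW_{i-1}\bm{z}_{i-1}$, $Y=\E\|\bm{y}\|_p^2$, and $\epsilon_i=\E\|\bm{e}_i-\bm{z}_i\|_p^2$. By \eqref{eq:nonexpansive}, which holds for every realization in the doubly stochastic case,
\be
\label{eq:xy}
\E\|\bm{x}-\bm{y}\|_p^2\le\epsilon_{i-1},\qquad\E\|\bm{x}\|_p^2\le2\epsilon_{i-1}+2Y
\ee

We first bound the fourth moment of $\bm{y}_k$. Condition on all combination matrices and step-sizes, and write $\E'$ for the conditional expectation. Then $\bm{y}_k$ is a sum of independent zero-mean vectors $\bm{\zeta}_{\ell,j}=G_{\ell,j}\bm{v}^o_{\ell,j}$ over $\ell$ and $1\le j<i$, with
\be
\|G_{\ell,j}\|\le\nu(1-\delta)^{i-1-j}[\bm{A}_j\cdots\bm{A}_{i-1}]_{\ell k}
\ee
Taking traces in \eqref{eq:noise} gives $(\Tr R_\ell)^2\le\sigma^2\Tr R_\ell$, so $\Tr R_\ell\le\sigma^2$. The product above is left-stochastic, and hence $v\defeq\E'\|\bm{y}_k\|^2\le\sigma^2\nu^2/\delta$. In particular, $Y$ is bounded. Condition \eqref{eq:noise} also gives $\E'\|\bm{\zeta}_{\ell,j}\|^4\le\sigma^2\nu^2\,\E'\|\bm{\zeta}_{\ell,j}\|^2$. Expanding the fourth power,
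\be
\label{eq:fourth}
\E'\|\bm{y}_k\|^4\le3v^2+\sum_{\ell,j}\E'\|\bm{\zeta}_{\ell,j}\|^4\le\frac{4\sigma^2\nu^2}{\delta}\,\E'\|\bm{y}_k\|^2
\ee

Let $g_k(x)=\nabla J_k(w^o+x)$. Subtracting \eqref{eq:longterm} from the recursion for $\bm{e}_i$ shows that the $k$-th block of $\bm{e}_i-\bm{z}_i$ is $\bm{s}_k-\bm{b}_k-\bm{n}_k$, where
\begin{align}
\bm{s}_k&=[\bm{x}_k-\bar\mu_kg_k(\bm{x}_k)]-[\bm{y}_k-\bar\mu_kg_k(\bm{y}_k)]\\
\bm{b}_k&=\bar\mu_k[g_k(\bm{y}_k)-H_k\bm{y}_k]\\
\bm{n}_k&=[\bm{\mu}_k(i)-\bar\mu_k]g_k(\bm{x}_k)+\bm{\mu}_k(i)[\bm{v}_{k,i}(w^o+\bm{x}_k)-\bm{v}^o_{k,i}]
\end{align}
By Assumption~\ref{asm:costs}, $\|\bm{s}_k\|\le(1-\delta)\|\bm{x}_k-\bm{y}_k\|$ and $\|\bm{b}_k\|\le\nu\tau\|\bm{y}_k\|^2/2$. Given $\bm{x}$ and $\bm{y}$, the term $\bm{n}_k$ has zero mean and second moment at most $\nu^2(\lmax^2+\alpha)\|\bm{x}_k\|^2$. Using $\|s-b\|^2\le\|s\|^2/(1-\delta)+\|b\|^2/\delta$, we get
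\begin{align}
\epsilon_i&\stackrel{(a)}{\le}(1-\delta)\epsilon_{i-1}+\frac{\tau^2\sigma^2\nu^4}{\delta^2}\,Y+2\nu^2(\lmax^2+\alpha)(\epsilon_{i-1}+Y)\nonumber\\
&\stackrel{(b)}{\le}\left(1-\frac\delta2\right)\epsilon_{i-1}+\frac\delta2\,c\nu\,Y
\end{align}
where step (a) uses \eqref{eq:xy} and \eqref{eq:fourth}, and step (b) uses Assumption~\ref{asm:step}. Since $\epsilon_0<\infty$, letting $i\to\infty$ completes the proof.

\section{Proof of Theorem \ref{thm:sharp}}
\label{app:sharp}

Let $\bm{\mu}_k(i)$ equal $\nu$ with probability $1/\chi$, and zero otherwise. By \eqref{eq:MSDuniform}, the ratio of the two MSDs is $[1+O(\sqrt\nu)]\chi S/\bar S$, where $S$ and $\bar S$ are given by \eqref{eq:S} with $\bm{B}_i=\rho\bm{A}_i^\T$ and $\rho=1-\nu/\chi$. We construct a network in which failures move noise onto longer and longer paths.

\emph{Construction.} Fix $0<\theta<\kappa$ and large integers $r$, $L$, and $n$. For $j=0,\dots,r-1$, level $j$ consists of $n_j=\lfloor n\theta^j\rfloor$ disjoint paths, each with $L_j=\lceil L\theta^{-j/2}\rceil$ sites. We call the first site of a path its head and the last site its tail. A random map $x\mapsto\bm{U}x$ is defined as follows.
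\begin{enumerate}
\item Every site other than a head copies the value of its predecessor.
\item For each $j\le r-2$, independently, the heads of level $j+1$ are assigned to tails of level $j$ by a uniformly random injection. Each head copies the value of its assigned tail.
\item Exactly $n_0$ tails remain unassigned, including all tails of level $r-1$. Each of the $n_0$ heads of level $0$ takes their average.
\end{enumerate}
The matrix $\bm{U}$ is doubly stochastic. Next, choose an integer $g\ge2$ with $\varepsilon\defeq(\Gamma-1)/(g-1)\le\kappa$; in particular, $g\ge\Gamma$. Let $\bm{\omega}\in\R^g$ be a uniformly chosen standard basis vector with probability $\varepsilon$, and $\one/g$ otherwise. With independent copies of $\bm{U}$ and $\bm{\omega}$, set
\be
\bm{A}_i^\T=\bm{U}_i\otimes\one\bm{\omega}_i^\T
\ee
Its mean is $\bar U\otimes\Omega$, where $\Omega=\one\one^\T/g$, and is doubly stochastic. If $\Gamma=1$, then $\bm{A}_i$ itself is doubly stochastic.

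\emph{Parameters.} For $t\ge1$, we have $\bm{\Psi}_t=(\bm{U}_t\cdots\bm{U}_1)\otimes\one\bm{\omega}_1^\T$. Since $g\,\E\|\bm{\omega}\|^2=\Gamma$ and $\|\bm{U}_i\|\le1$, the imbalance parameter is at most $\Gamma$.

Given $x$, let $s_j$ be the sum of squared deviations of the tail values of level $j$ from their average. The variances of $\bm{U}x$ at the heads of level $j+1$ add up to $n_{j+1}s_j/n_j$. The same quantity bounds the variance of the sum of the assigned tail values of level $j$, since they are sampled without replacement. Hence
\be
\E\|(\bm{U}-\bar U)x\|^2\le\left(1+\frac1{n_0}\right)\sum_{j\le r-2}\frac{n_{j+1}}{n_j}\,s_j
\ee
Replacing the tail values in each level by their average does not change $\bar Ux$. Thus $\|\bar Ux\|^2\le\|x\|^2-\sum_js_j$. Since $n_{j+1}/n_j\to\theta<\kappa$, it follows for large $n$ that $\E\,\bm{U}^\T\bm{U}\preceq\kappa I+(1-\kappa)\bar U^\T\bar U$. Using also $\E\,\bm{U}^\T\bm{U}\preceq I$ and $\varepsilon\le\kappa$,
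\be
\E\,\bm{A}_i\bm{A}_i^\T=\E(\bm{U}^\T\bm{U})\otimes[\Omega+\varepsilon(I-\Omega)]\preceq\kappa I+(1-\kappa)\,\bar U^\T\bar U\otimes\Omega
\ee
This is \eqref{eq:kappa}.

\emph{Synchronous network.} Let $\Lambda=\sum_jL_j$. The vectors that are constant across paths, at each level and position, form a $\bar U$-invariant subspace of dimension $\Lambda$. On its orthogonal complement, $\bar U$ shifts the values along the paths and sets the heads to zero. Therefore $\|\bar U^t\|_F^2\le\Lambda+\sum_jn_j\max\{L_j-t,0\}$. Treating the term $t=0$ separately,
\be
\label{eq:Sbarupper}
\bar S\le g\sum_jn_jL_j+\frac12\sum_jn_jL_j^2+\frac{\Lambda}{1-\rho^2}
\ee

\emph{Asynchronous network.} Follow the value at a site through its successive copies, until it is averaged at level $0$. Before that happens, the corresponding column of $\bm{U}_t\cdots\bm{U}_1$ is a standard basis vector. This lifetime is at most $\Lambda$. A value that starts in level $j$ reaches level $j'>j$ with probability $n_{j'}/n_j$, and then spends $L_{j'}$ steps there. Since $\E\|\bm{\Psi}_t\|_F^2\ge\Gamma\,\E\|\bm{U}_t\cdots\bm{U}_1\|_F^2$ for all $t\ge0$, summing the expected lifetimes over all sites gives
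\be
\label{eq:Slower}
S\ge\Gamma\rho^{2\Lambda}\Big[\frac12\sum_jn_jL_j^2+\sum_{j<j'}n_{j'}L_jL_{j'}\Big]
\ee
Divide \eqref{eq:Slower} by \eqref{eq:Sbarupper}, and let $n\to\infty$, then $\nu\to0$, and then $L\to\infty$. The quotient tends to
\be
\Gamma\Big[1+\frac2r\sum_{0\le j<j'<r}\theta^{(j'-j)/2}\Big]
\ee
As $r\to\infty$, this expression tends to $\Gamma(1+\sqrt\theta)/(1-\sqrt\theta)$. We may therefore fix $\theta$ close to $\kappa$, then $r$, and then $L$, so that the claimed bound holds for every sufficiently small $\nu$ once $n$ is large enough.

\section{Proof of Theorem \ref{thm:undirected}}
\label{app:undirected}

Here $\bar A$ is symmetric and $\bm{V}_i=\bm{A}_i^\T$. As in the proof of Theorem~\ref{thm:main}, we restrict all blocks to one eigenspace of $R_o$ or, for uniform data, to one eigenvector of $H$. Let $n$ be the resulting dimension of $\bm{B}_i$, $\rho=\|\Dcal\|<1$, and $S_0=n/(1-\rho^2)$. We show that
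\be
\label{eq:harmonic}
\frac1S\ge\frac{1-\kappa'}{\bar S}+\frac{\kappa'}{S_0}
\ee
Write $\bm{B}_i=\rho\bm{C}$, where $\bm{C}=F(\bm{A}_i^\T\otimes I)F$ and $F=\diag\{F_k\}=(\Dcal/\rho)^{1/2}$. Define the symmetric matrix $\bm{C}'$ in the same way from $\bm{A}_i'$, and let $\bar C$ be their common mean. On symmetric matrices, with $\langle X,Y\rangle=\Tr(XY)$, introduce the maps
\be
\Tcal X=\rho^2\,\E\,\bm{C}X\bm{C}^\T,\qquad\Tcal'X=\rho^2\,\E\,\bm{C}'X\bm{C}',\qquad\bar\Tcal X=\rho^2\,\bar CX\bar C
\ee
Fix $X=\sum_{t\ge0}\Tcal^tI\succeq0$. Then $X-\Tcal X=I$ and $\Tr X=S$.

\emph{First stage.} By \eqref{eq:sandwich}, $\E(\bm{C}'-\bar C)^2\preceq\kappa_0(I-\bar C^2)$. For symmetric $Z$, we have $\Tr(XZXZ)\le\Tr(X^2Z^2)$. Applying this first to $Z=\bm{C}'-\bar C$ and then to $Z=\bar C$ gives
\be
\langle X,\Tcal'X-\bar\Tcal X\rangle\le\kappa_0\rho^2\,\Tr[X^2(I-\bar C^2)]\le\kappa_0\left[\rho^2\|X\|_F^2-\langle X,\bar\Tcal X\rangle\right]
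\ee
Equivalently,
\be
\label{eq:stage1}
\langle X,X-\Tcal'X\rangle\ge(1-\kappa_0)\langle X,X-\bar\Tcal X\rangle+\kappa_0(1-\rho^2)\|X\|_F^2
\ee

\emph{Second stage.} Since the columns of $\bm{A}_i$ are conditionally uncorrelated, $\Tcal X-\Tcal'X$ is block diagonal. Hence so is $Y\defeq X-\Tcal'X=I+\Tcal X-\Tcal'X$. Its blocks satisfy
\begin{align}
Y_k-I&=\rho^2F_k\Big[\sum_{\ell,m}\E\,[\Cov(\bm{a}_k\,|\,\bm{A}_i')]_{\ell m}X_{\ell m}\Big]F_k\nonumber\\
&\preceq\kappa_1\Big[\rho^2F_k\Big(\sum_\ell\bar a_{\ell k}X_{\ell\ell}\Big)F_k-X_{kk}+Y_k\Big]
\label{eq:blocks}
\end{align}
Here we used \eqref{eq:kappa1}, the identity $[\Tcal'X]_{kk}=X_{kk}-Y_k$, and the fact that $\sum_{\ell,m}Z_{\ell m}X_{\ell m}\succeq0$ for every $N\times N$ matrix $Z\succeq0$. Since $\|F_k\|\le1$ and $\bar A$ is doubly stochastic,
\be
\sum_{k,\ell}\bar a_{\ell k}\Tr(X_{kk}F_kX_{\ell\ell}F_k)\le\sum_{k,\ell}\bar a_{\ell k}\|X_{kk}\|_F\|X_{\ell\ell}\|_F\le\sum_k\|X_{kk}\|_F^2
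\ee
Taking the inner product of \eqref{eq:blocks} with $X_{kk}\succeq0$ and summing over $k$ therefore yields
\be
\label{eq:stage2}
S\ge(1-\kappa_1)\langle X,X-\Tcal'X\rangle+\kappa_1(1-\rho^2)\sum_k\|X_{kk}\|_F^2
\ee

\emph{Combining the stages.} We have $\|X\|_F^2\ge\sum_k\|X_{kk}\|_F^2\ge S^2/n$. The map $\mathrm{Id}-\bar\Tcal$ is self-adjoint and positive definite, and $\langle I,(\mathrm{Id}-\bar\Tcal)^{-1}I\rangle=\bar S$. The Cauchy--Schwarz inequality thus gives $\langle X,X-\bar\Tcal X\rangle\ge S^2/\bar S$. Substituting these bounds and \eqref{eq:stage1} into \eqref{eq:stage2}, we obtain $S\ge(1-\kappa')S^2/\bar S+\kappa'S^2/S_0$. This is \eqref{eq:harmonic}.

In particular, $S\le\bar S/(1-\kappa')$, and \eqref{eq:undirected} follows as in Theorem~\ref{thm:main}. For uniform data, $S_0$ is the value of $S$ when $\bm{A}_i=I$. The function $(x,y)\mapsto[(1-\kappa')/x+\kappa'/y]^{-1}$ is concave and positively homogeneous. Hence \eqref{eq:harmonic} remains valid when $S$, $\bar S$, and $S_0$ are replaced by their sums over $m$ with the weights $r_m$. Together with \eqref{eq:MSDuniform}, this proves \eqref{eq:gain}.

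\emph{Equality.} Under the stated conditions, $\Tcal'=\bar\Tcal$ and $\kappa'=\kappa_1$. By transitivity, $X_{kk}=S/N$ and $Y=yI$ for a scalar $y$, so that $S=y\bar S$. Equality in \eqref{eq:blocks} reads $(1-\kappa_1)y+\kappa_1(1-\rho^2)S/N=1$, which is equality in \eqref{eq:harmonic}. The conditions are met if each agent, independently and with probability $\kappa_1$, copies one agent drawn from the distribution $\bar a_k$, and uses the weights $\bar a_k$ otherwise. For $\bar A=\one\one^\T/N$, we have $\bar S/S_0\to0$ as $N\to\infty$ and $\nu\to0$. Then $S/\bar S\to1/(1-\kappa')$, so the constant in \eqref{eq:undirected} cannot be lowered.

\section{Proof of Theorem \ref{thm:bursty}}
\label{app:bursty}

Fix $\rho=\rho_m$ in \eqref{eq:MSDuniform}, and let $X_t=\rho^{2t}\,\E\,\bm{\Psi}_t\bm{\Psi}_t^\T$ and $f(t)=\Tr X_t>0$. Since the $\bm{A}_i$ are doubly stochastic, $0\preceq X_t\preceq I$. Let $Z=\beta(I-\rho^2A_o^2)$ have eigenvalues $0<z_1\le\dots\le z_N$. Define $z(u)=z_{\lceil u\rceil}$ for $0<u\le N$, and $F(y)=\int_0^yz(u)\,du$. Then
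\be
f(t)-f(t+1)\stackrel{(a)}{\ge}\Tr(ZX_t)\stackrel{(b)}{\ge}F(f(t))
\ee
Step (a) uses \eqref{eq:beta} and $(1-\rho^2)I+\rho^2\beta(I-A_o^2)\succeq Z$. Step (b) holds because, in an eigenbasis of $Z$, the diagonal entries of $X_t$ lie in $[0,1]$ and add up to $f(t)$. Since $y/F(y)$ is nonincreasing, it follows that $f(t)\le\int_{f(t+1)}^{f(t)}y\,dy/F(y)$.

We finish with the classical argument for the harmonic-mean form of Hardy's inequality \cite{Knopp}. The Cauchy--Schwarz inequality gives $y^4/4\le F(y)\int_0^yu^2\,du/z(u)$. Hence
\be
\sum_{t\ge0}f(t)\le\int_0^N\frac{y\,dy}{F(y)}\le\int_0^N\frac{u^2}{z(u)}\int_u^\infty\frac{4\,dy}{y^3}\,du=2\,\Tr Z^{-1}=\frac2\beta\sum_{t\ge0}\rho^{2t}\|A_o^t\|_F^2
\ee
Substituting this bound into \eqref{eq:MSDuniform} completes the proof.

\begin{thebibliography}{99}

\bibitem{ZS1}
X.~Zhao and A.~H. Sayed, ``Asynchronous adaptation and learning over networks --- Part I: Modeling and stability analysis,'' \emph{IEEE Trans. Signal Process.}, vol.~63, no.~4, 2015. arXiv:1312.5434.

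\bibitem{ZS2}
X.~Zhao and A.~H. Sayed, ``Asynchronous adaptation and learning over networks --- Part II: Performance analysis,'' \emph{IEEE Trans. Signal Process.}, vol.~63, no.~4, 2015. arXiv:1312.5438.

\bibitem{ZS3}
X.~Zhao and A.~H. Sayed, ``Asynchronous adaptation and learning over networks --- Part III: Comparison analysis,'' \emph{IEEE Trans. Signal Process.}, vol.~63, no.~4, 2015. arXiv:1312.5439.

\bibitem{MBF}
G.~Morral, P.~Bianchi, and G.~Fort, ``Success and failure of adaptation-diffusion algorithms for consensus in multi-agent networks,'' arXiv:1410.6956, 2014.

\bibitem{FH}
P.~Frasca and J.~M. Hendrickx, ``On the mean square error of randomized averaging algorithms,'' \emph{Automatica}, vol.~49, no.~8, 2013. arXiv:1111.4572.

\bibitem{Koloskova}
A.~Koloskova, N.~Loizou, S.~Boreiri, M.~Jaggi, and S.~U. Stich, ``A unified theory of decentralized SGD with changing topology and local updates,'' in \emph{Proc. ICML}, 2020.

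\bibitem{Vogels}
T.~Vogels, H.~Hendrikx, and M.~Jaggi, ``Beyond spectral gap (extended): The role of the topology in decentralized learning,'' arXiv:2301.02151, 2023.

\bibitem{Takezawa}
Y.~Takezawa, A.~Koloskova, and S.~U. Stich, ``Improved convergence analysis of topology dependence in decentralized SGD,'' in \emph{Proc. ICML}, 2026. arXiv:2606.09154.

\bibitem{XBK}
L.~Xiao, S.~Boyd, and S.-J. Kim, ``Distributed average consensus with least-mean-square deviation,'' \emph{J. Parallel Distrib. Comput.}, vol.~67, no.~1, 2007.

\bibitem{JO}
A.~Jadbabaie and A.~Olshevsky, ``Scaling laws for consensus protocols subject to noise,'' arXiv:1508.00036, 2015.

\bibitem{VFP}
R.~Vizuete, P.~Frasca, and E.~Panteley, ``On the influence of noise in randomized consensus algorithms,'' arXiv:2006.05753, 2020.

\bibitem{TN}
B.~Touri and A.~Nedi\'c, ``On ergodicity, infinite flow, and consensus in random models,'' \emph{IEEE Trans. Autom. Control}, vol.~56, no.~7, 2011.

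\bibitem{Boyd}
S.~Boyd, A.~Ghosh, B.~Prabhakar, and D.~Shah, ``Randomized gossip algorithms,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~6, 2006.

\bibitem{Knopp}
K.~Knopp, ``\"Uber Reihen mit positiven Gliedern,'' \emph{J. London Math. Soc.}, vol.~3, 1928.

\end{thebibliography}

\end{document}
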